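# Sharp worst-case errors of the long-range frustration theory for minimal vertex cover on random graphs of large mean degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal vertex cover (MVC) of a graph is a smallest set of vertices that meets every edge. The long-range frustration (LRF) theory of Zhou, extended by Li, Zhao and Zhao [arXiv:2511.00559], estimates the MVC density $x$ of an uncorrelated random graph from its degree distribution. Here we determine rigorously the worst-case relative error of this estimate for the uncovered fraction $1-x$. Over all degree distributions of mean at most $d$, as $d\to\infty$, the largest factor by which the theory overestimates $1-x$ is asymptotic to $\frac{\sqrt2}{3}\sqrt{\ln d}$. The largest factor by which it underestimates $1-x$ is asymptotic to $\frac{3}{2\sqrt2}\sqrt{\ln d}/\ln\ln d$. We then consider refinements that keep the self-consistency condition for frozen vertices and the energy integral. They may use any fixed number of competing states, and any rule for the remaining order parameters. Using graphs with two degrees and their dilutions, we show that no such refinement can lower either leading constant without increasing the other error.

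## I. Introduction

Statistical physics offers explicit formulas for the optima of hard combinatorial problems on random graphs. These formulas are usually tested against algorithms on a few ensembles. Such tests do not tell how wrong a formula can be elsewhere, or how much could be gained by refining it. We study both questions for the minimal vertex cover (MVC) problem.

Consider a random graph with degree distribution $P(k)$, mean degree $c$, and excess degree distribution $Q(k)=kP(k)/c$. Its energy density $x$ is the limiting fraction of vertices in an MVC. The uncovered vertices form a maximum independent set, of density $\alpha=1-x$. When the degrees are large, $x$ is close to $1$, so we measure errors relative to $\alpha$.

We first recall the mathematical results. The limit $\alpha$ exists for every $P$ with finite mean [1]. Leaf removal computes it on Erdős–Rényi (ER) graphs with $c\le \mathrm e$ [2], and for some other degree distributions [3]. On ER graphs and regular graphs, $\alpha\sim 2\ln c/c$ as $c\to\infty$ [4, 5]. For regular graphs of large degree the exact value is known [6]. Interpolation gives upper bounds on $\alpha$ for general degrees [7].

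On the physics side, survey propagation describes the problem with one step of replica symmetry breaking [8]. Two simpler frameworks give closed equations. The first is the replica-symmetric theory [9], which also follows from the greedy leaf removal (GLR) procedure [10]. Its stability for general degrees is discussed in [11]. On ER graphs with large $c$ it overestimates $\alpha$ by a factor asymptotic to $\frac14\ln c$.

The second framework is the long-range frustration (LRF) theory of Zhou [12], which Li, Zhao and Zhao extend to all degree distributions [13]. They find it close to survey-propagation-guided decimation on four families of graphs. They also suggest that a finer description of the unfrozen vertices would improve it. The erratum to [12] observes numerically that, for large $c$, the LRF energy on ER graphs falls slightly below the asymptotic formula of [4]. We know of no earlier rigorous estimate of the accuracy of the theory in its frustrated phase.

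We prove three things. All concern degree distributions of mean at most $d$, in the limit $d\to\infty$.

1. The LRF theory overestimates $\alpha$ by a factor of at most $(1+o(1))\frac{\sqrt2}{3}\sqrt{\ln d}$. It underestimates $\alpha$ by a factor of at most $(1+o(1))\frac{3}{2\sqrt2}\sqrt{\ln d}/\ln\ln d$. No higher moment of the degrees is assumed.
2. Both factors are asymptotically attained. In particular, the LRF energy is neither an upper nor a lower bound on $x$.
3. Every refinement in the class defined in Section II obeys a trade-off between the two errors. For any fixed number of states, the LRF theory meets this trade-off with asymptotic equality.

Section II defines the theories and states the results. Section III proves the guarantees for the LRF theory. Section IV constructs the examples, and Section V concludes. Three lemmas are proved in the appendices.

## II. Model

### A. Graph ensembles

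We use the configuration model on $N$ vertices. Its empirical degree distribution converges to $P$, and its mean degree converges to the mean $c\in(0,\infty)$ of $P$. We use two published results.

* **Salez [1].** For every $P$ with finite mean, the independence number divided by $N$ converges almost surely to a constant $\alpha(P)$. The function $P\mapsto\alpha(P)$ is concave.
* **Frieze and Łuczak [5].** The value $\alpha_j$ for $j$-regular graphs satisfies $\alpha_j\sim 2\ln j/j$ as $j\to\infty$.

Turán's theorem also gives $\alpha(P)\ge 1/(1+c)$.

For $v\in[0,1]$, put
$$
g(v)=\sum_{k\ge0}P(k)(1-v)^k,\qquad f(v)=\sum_{k\ge1}Q(k)(1-v)^{k-1}.
$$
Both functions are convex and non-increasing, and
$$
g(v)=P(0)+c\int_v^1 f(u)\,du. \tag{1}
$$
Let $r\in(0,1]$ be the unique solution of $f(r)=r$, and let $\lambda=|f'(r)|$.

We write $P_\rho$ for the degree distribution obtained by keeping each edge with probability $\rho$. Its two generating functions are $g(\rho v)$ and $f(\rho v)$.

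### B. The LRF theory

The theory has two cavity probabilities. A neighbor is frozen as uncovered with probability $r_0$, and is type-I unfrozen with probability $r_{\rm g}$. Here $r_0,r_{\rm g}\ge0$ and $r_0+r_{\rm g}\le1$. The equations of [13] are
$$
r_0=2f(r_0+r_{\rm g}/2)-f(r_0+r_{\rm g}), \tag{2}
$$
$$
r_{\rm g}=\big[\,2|f'(r_0+r_{\rm g}/2)|-|f'(r_0+r_{\rm g})|\,\big]\,\big[r_0-f(r_0+r_{\rm g})\big]. \tag{3}
$$
The predicted fraction of vertices frozen as uncovered is
$$
R_0=2g(r_0+r_{\rm g}/2)-g(r_0+r_{\rm g}). \tag{4}
$$
The trivial solution $(r,0)$ always exists, and it is unstable when $\lambda>1$. The following lemma, proved in Appendix A, removes any ambiguity about the other solution.

**Lemma 1.** *If $\lambda>1$, equations (2) and (3) have exactly one solution with $r_{\rm g}>0$. If $\lambda\le1$ and $Q(2)\ne1$, they have none.*

The LRF theory uses the positive solution when $\lambda>1$, and the trivial one otherwise. Its prediction is
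$$
\alpha_{\rm LRF}(P)=1-x_{\rm LRF}(P)=\int_0^1R_0(P_\rho)\,d\rho. \tag{5}
$$
This is the integral over the mean degree $c'=\rho c$ used in [13]. In all four families studied there, lowering the mean degree amounts to diluting the edges.

### C. Refinements with $q$ states

Equations (2) and (4) describe two competing states of the graph, and each type-I vertex can be covered in exactly one of them. We now allow any number of states and any joint law for them.

A *$q$-state law* is the law of a random subset $S\subseteq[q]=\{1,\dots,q\}$. The set $S$ lists the states in which a cavity neighbor cannot be covered. For independent copies $S_1,S_2,\dots$ of $S$, put
$$
p_k=\Pr(S_1\cup\dots\cup S_k\ne[q]),\qquad r_0=\Pr(S=[q]).
$$
Thus $p_k$ is the probability that $k$ neighbors can all be covered in some common state. The analogues of (2) and (4) are
$$
r_0=\sum_kQ(k)\,p_{k-1},\qquad R_0=\sum_kP(k)\,p_k. \tag{6}
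$$

A *$q$-state theory* $\mathcal T$ is any rule that assigns to each $P$ a $q$-state law satisfying the first equation in (6). Its prediction $\alpha_{\mathcal T}(P)$ is the integral (5), whose integrand we assume measurable. The rule need not be computable, and it may even use the true value of $\alpha$.

The GLR-based theory is the only one-state theory. The LRF theory has two states, with
$$
\Pr(S=\{1,2\})=r_0,\qquad \Pr(S=\{1\})=\Pr(S=\{2\})=r_{\rm g}/2 .
$$
Replacing (3) by any other rule for $r_{\rm g}$ again gives a two-state theory.

### D. Statement of the results

Define the two error factors of a theory by
$$
A_{\mathcal T}(d)=\sup_{P:\,0<c\le d}\frac{\alpha_{\mathcal T}(P)}{\alpha(P)},\qquad
B_{\mathcal T}(d)=\sup_{P:\,0<c\le d}\frac{\alpha(P)}{\alpha_{\mathcal T}(P)}.
$$
Throughout the paper,
$$
L=\ln d,\qquad \theta=\frac{2\sqrt2}{3},\qquad A^*=\frac\theta2\sqrt L,\qquad B^*=\frac{\sqrt L}{\theta\ln L}.
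$$

**Theorem 1.** *As $d\to\infty$, we have $A_{\rm LRF}(d)\sim A^*$ and $B_{\rm LRF}(d)\sim B^*$.*

**Theorem 2.** *Let $d\to\infty$ along any sequence. For each $d$, let $\mathcal T$ be a $q$-state theory, and let $A,B\ge1$ satisfy $A_{\mathcal T}(d)\le A$ and $B_{\mathcal T}(d)\le B$. All of $\mathcal T,q,A,B$ may depend on $d$. If $qB\to\infty$, then*
$$
\big[A+\ln(qBL)\big]\,B\,\ln(qB)\ \ge\ \Big(\frac14-o(1)\Big)L. \tag{7}
$$

Since $A^*B^*\ln B^*\sim L/4$, the LRF theory satisfies (7) with asymptotic equality.

**Corollary 3.** *Let $\mathcal T$ be a $q$-state theory, where $\mathcal T$ and $q$ may depend on $d$, and let $d\to\infty$. In (a) and (b), assume $\ln q=o(\ln L)$, which includes every fixed $q$.*

*(a) If $A_{\mathcal T}\le(1+o(1))A^*$, then $B_{\mathcal T}\ge(1-o(1))B^*$. If $B_{\mathcal T}\le(1+o(1))B^*$, then $A_{\mathcal T}\ge(1-o(1))A^*$.*

*(b) We have $\max(A_{\mathcal T},B_{\mathcal T})\ge(1-o(1))\sqrt{L/(2\ln L)}$.*

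*(c) If $A_{\mathcal T}$ and $B_{\mathcal T}$ stay bounded, then $\ln q=\Omega(\sqrt L)$.*

## III. Theory

### A. Derivation of basic inequalities

Fix $P$ and $\rho\in(0,1]$. Let $S$ have the law that a $q$-state theory assigns to $P_\rho$. Let $\tilde S$ equal $S$ with probability $\rho$ and be empty otherwise, and define $\tilde p_k$ from $\tilde S$ as before. Put
$$
a=\rho r_0,\qquad t=\min_{i\in[q]}\Pr(i\in\tilde S).
$$
Applied to $P_\rho$, equations (6) read
$$
a=\rho\sum_kQ(k)\,\tilde p_{k-1},\qquad R_0(P_\rho)=\sum_kP(k)\,\tilde p_k. \tag{8}
$$
The state that attains the minimum gives a lower bound on $\tilde p_k$, and a union bound gives an upper bound:
$$
(1-t)^k\le\tilde p_k\le q(1-t)^k. \tag{9}
$$
Also $a=\Pr(\tilde S=[q])\le t$. Hence every $q$-state theory satisfies
$$
\rho f(t)\le a\le t,\qquad g(t)\le R_0(P_\rho)\le q\,g(t). \tag{10}
$$
In particular $t>0$.

For the rest of this section we consider the LRF theory. Put $h=\rho r_{\rm g}/2$, so that $t=a+h$, and put $s=t+h\le1$. Then
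$$
a=\rho[2f(t)-f(s)],\qquad R_0(P_\rho)=2g(t)-g(s).
$$
If $h=0$, then $t=\rho f(t)$ and $\rho|f'(t)|\le1$. If $h>0$, inserting (2) into (3) gives
$$
m_1m_2=1,\qquad m_1=\rho\,\frac{f(t)-f(s)}h,\qquad m_2=\rho\big[2|f'(t)|-|f'(s)|\big]. \tag{11}
$$
In that case convexity gives
$$
\rho|f'(s)|\le m_1\le\rho|f'(t)|\le m_2\le2\rho|f'(t)|. \tag{12}
$$

For real $n\ge0$ and $v\in(0,1]$, define
$$
\gamma_n(v)=n\sqrt{\frac2{nv+3}},\qquad W(v)=\sum_kQ(k)(1-v)^{k-1}\gamma_{k-1}(v).
$$
The weight $\gamma_n(v)$ is at most $n$, increases with $n$, and does not increase with $v$. The function $W$ is continuous and non-increasing, with $W(1)=0$.

**Lemma 2.** *For every $\rho\in(0,1]$, the LRF solution satisfies*
$$
\text{(i)}\ \ \rho|f'(s)|\le1,\qquad
\text{(ii)}\ \ t\le2\rho f(t)\big(1+\rho|f'(t)|\big),\qquad
\text{(iii)}\ \ \rho W(t)\le1.
$$

*Proof.* If $h=0$, all three are immediate, since $W\le|f'|$. Let $h>0$. Part (i) follows from (11) and (12). For (ii), add the inequalities
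$$
a\le2\rho f(t),\qquad h=\rho[f(t)-f(s)]\,m_2\le2\rho^2f(t)|f'(t)|.
$$

For (iii), put $z=1-t$ and $\eta=h/z\in(0,1]$. Both $m_1$ and $m_2$ are sums over $n\ge1$ with weights $\rho Q(n+1)$. Their respective terms are
$$
z^{n-1}\,\frac{1-(1-\eta)^n}{\eta}\qquad\text{and}\qquad nz^{n-1}\big[2-(1-\eta)^{n-1}\big].
$$
Put $y=1+n\eta$. Then $(1-\eta)^n\le1/y$, and
$$
(1-\eta)^{n-1}\le\frac1{1+(n-1)\eta}\le\min(1,2/y).
$$
The product of the two terms is therefore at least
$$
n^2z^{2n-2}\,\frac{\max(1,\,2-2/y)}{y}\ \ge\ \frac{2n^2z^{2n-2}}{y+2}\ \ge\ z^{2n}\gamma_n(t)^2.
$$
The first inequality is checked separately for $y\le2$ and $y\ge2$. The second uses $z^2(y+2)=nhz+3z^2\le nt+3$. The Cauchy–Schwarz inequality now gives $1=m_1m_2\ge[\rho W(t)]^2$. ∎

Let $\sigma(v)$ be the Lebesgue measure of the set of $\rho\in(0,1]$ with $t\le v$. By (10) and Lemma 2(iii),
$$
f(v)\sigma(v)\le v,\qquad W(v)\sigma(v)\le1. \tag{13}
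$$

### B. Comparison with the true energy density

We need two facts about the true value $\alpha=\alpha(P)$. Both are proved in Appendix B. The first is a form of the classical first-moment bound [14].

**Lemma 3.** *For all $\mu\ge1$ and $\beta\ge0$,*
$$
\alpha\ln\mu\le\sum_kP(k)\ln\big(1+\mu \mathrm e^{-\beta k}\big)+\frac{c\beta^2}2.
$$

The second says that a graph with small $\alpha$ has few vertices of low degree.

**Lemma 4.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every $P$ and every integer $k\ge0$,*
$$
\sum_{j\le k}P(j)\le C_\varepsilon\,\alpha\,\exp\Big((1+\varepsilon)\frac{\alpha k^2}{2c}\Big).
$$

### C. The largest overestimate

**Proposition 5.** *$A_{\rm LRF}(d)\le(1+o(1))A^*$.*

*Proof.* Fix $\varepsilon\in(0,1/4)$. All estimates below are uniform over $P$ with $c\le d$, and implied constants depend only on $\varepsilon$. Put
$$
\zeta=\sqrt{\alpha/(2c)},\qquad v_0=L^{1/8}\zeta.
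$$
Turán's bound gives $\zeta\ge1/(2d)$.

If $v_0\ge1$, then $\alpha_{\rm LRF}\le1\le P(0)+c\le\alpha+L^{1/4}\alpha/2$, which suffices. Assume $v_0<1$, and define
$$
v_1=\min\{v\in[v_0,1]:W(v)\le1\},\qquad X=\frac{v_1}\zeta,\qquad n=\frac{X}{(1+2\varepsilon)\zeta}.
$$
Then $X\ge L^{1/8}$, and $n\ge nv_1=X^2/(1+2\varepsilon)\to\infty$. Equations (1), (5) and (10) give
$$
\alpha_{\rm LRF}\le2g(v_1)+2c\int_0^{v_1}f(v)\sigma(v)\,dv. \tag{14}
$$
Call a degree $k$ *low* if $k\le n+1$, and *high* otherwise. The subscripts lo and hi denote the corresponding parts of $f$, $g$ and $W$.

*Low degrees.* For low $k$ and large $d$, we have $(1+\varepsilon)\zeta^2k^2\le(1-\varepsilon/2)kv_1$. By Lemma 4, the low degrees with $j\le kv_1<j+1$ have total probability $O(\alpha\,\mathrm e^{(1-\varepsilon/2)j})$. Summing over integers $j\ge0$ gives
$$
\sum_{k\ \rm low}P(k)(1+kv_1)^2\,\mathrm e^{-kv_1}=O(\alpha).
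$$
Since $(1-v_1)^{k-1}\le \mathrm e^{1-kv_1}$, it follows that
$$
g_{\rm lo}(v_1)=O(\alpha),\qquad cv_1f_{\rm lo}(v_1)=O(\alpha),\qquad W_{\rm lo}(v_1)=O\Big(\frac\alpha{cv_1^2}\Big)=O(X^{-2}). \tag{15}
$$

*High degrees.* For every $v\in(0,1]$,
$$
f_{\rm hi}(v)\le\frac{W(v)}{\gamma_n(v)}\le W(v)\Big(\sqrt{\frac v{2n}}+\frac2n\Big). \tag{16}
$$
We have $W(v_1)\le1$, $v_1/n=O(\zeta^2)$ and $1/n=O(\zeta)$. Hence
$$
g_{\rm hi}(v_1)\le \frac cn\,f_{\rm hi}(v_1)=O(c\zeta^2)=O(\alpha).
$$
Together with (15), this gives $g(v_1)=O(\alpha)$.

*The integral.* If $v_1=v_0$, then (13) and (14) give $\alpha_{\rm LRF}\le O(\alpha)+cv_0^2=O(L^{1/4}\alpha)$, which suffices. Otherwise $W(v_1)=1$, so $v_1<1$. By (15), $W_{\rm hi}(v_1)\ge1/2$ for large $d$.

For $v\le v_1$, put $Z=[(1-v)/(1-v_1)]^n$. Comparing term by term,
$$
f_{\rm lo}(v)\le Zf_{\rm lo}(v_1),\qquad W(v)\ge ZW_{\rm hi}(v_1)\ge Z/2.
$$
By (13), $f_{\rm lo}(v)\sigma(v)\le2f_{\rm lo}(v_1)$. The low degrees therefore contribute $O(\alpha)$ to (14). For the high degrees we use (13) and (16), and obtain
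$$
\alpha_{\rm LRF}\le2c\int_0^{v_1}\Big(\sqrt{\frac v{2n}}+\frac2n\Big)dv+O(\alpha)
=\frac\theta2\sqrt{1+2\varepsilon}\;X\alpha+O(\alpha). \tag{17}
$$

*The size of $X$.* Since $nv_1\ge1$,
$$
\frac12\le W_{\rm hi}(v_1)\le\sup_{j\ge n}j\,\mathrm e^{-jv_1}=n\,\mathrm e^{-nv_1}.
$$
With $n\le2dX$, this gives $X^2/(1+2\varepsilon)\le L+\ln(4X)$. Thus $X\le(1+o(1))\sqrt{(1+2\varepsilon)L}$. Inserting this in (17) yields $\alpha_{\rm LRF}\le(1+2\varepsilon+o(1))A^*\alpha$, and $\varepsilon$ is arbitrary. ∎

### D. The largest underestimate

We first prove two lower bounds on the prediction. They hold at every mean degree.

**Lemma 6.** *For every $P$ and every $\delta\in(0,1]$,*
$$
\alpha_{\rm LRF}\ge\frac{\theta\,cr^2}{7+\sqrt{1+\ln(1/r)}}, \tag{18}
$$
$$
\alpha_{\rm LRF}\ge\frac\delta2\,g(\bar v),\qquad\text{where }\ \bar v=\min\{(1+\delta)r,\ 1/2\}. \tag{19}
$$

*Proof.* Let $\sigma_2(v)$ be the measure of the set of $\rho$ with $s\le v$. Applying (1) to $R_0=2g(t)-g(s)$ gives
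$$
\alpha_{\rm LRF}=P(0)+c\int_0^1f(v)\,[2\sigma(v)-\sigma_2(v)]\,dv. \tag{20}
$$
Since $s\ge t$, we have $\sigma_2\le\sigma$. Lemma 2(i) also gives $|f'(v)|\,\sigma_2(v)\le1$.

Fix $v\in(0,r)$, so that $f(v)>v$. Put
$$
\Lambda=\Lambda(v)=\frac{v|f'(v)|}{f(v)},\qquad \xi=\sqrt{1+2\Lambda}.
$$
If $t>v$, Lemma 2(ii) gives $v<2\rho f(v)(1+\rho|f'(v)|)$. Solving this quadratic inequality gives $\rho f(v)>v/(1+\xi)$. Consequently $f(v)\sigma(v)\ge v/(1+\xi)$.

For $\xi\le3$, the integrand of (20) is then at least $v/(1+\xi)\ge2v/(\xi+5)$. For $\xi\ge3$, it is at least
$$
\frac{2v}{1+\xi}-\frac v\Lambda=\frac{2v(\xi-2)}{\xi^2-1}\ge\frac{2v}{\xi+5}.
$$
Now $\xi+5\le6+\sqrt{2\Lambda}$ and $\int_0^r\sqrt{2v}\,dv=\theta r^{3/2}$. By Cauchy–Schwarz,
$$
\alpha_{\rm LRF}\ge c\int_0^r\frac{2v\,dv}{6+\sqrt{2\Lambda}}\ge\frac{c\,\theta^2r^3}{6r+\int_0^r\sqrt{2\Lambda}\,dv}. \tag{21}
$$

If $r=1$, then $f$ is constant and $\Lambda=0$, so (18) follows. Let $r<1$, and put $\bar n(v)=(1-v)|f'(v)|/f(v)$. This is the mean of $k-1$ under the weights $Q(k)(1-v)^{k-1}$, so it is non-increasing in $v$. Moreover,
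$$
\int_0^r\bar n\,dv\le\int_0^r\frac{|f'|}f\,dv=\ln\frac1r.
$$
Apply Chebyshev's integral inequality to the oppositely ordered functions $\sqrt{2v}$ and $\sqrt{\bar n}$, and then Cauchy–Schwarz:
$$
\int_0^r\sqrt{2\Lambda}\,dv\le\frac{\theta\sqrt r}{\sqrt{1-r}}\int_0^r\sqrt{\bar n}\,dv
\le\theta r\sqrt{\frac{\ln(1/r)}{1-r}}\le\theta r\sqrt{1+\ln(1/r)}.
$$
Since $6/\theta<7$, (21) gives (18).

For (19), it is enough by (10) to show that $t\le\bar v$ whenever $\rho<\delta/2$. If $h=0$, then $t=\rho f(t)\le\min(\rho,r)\le\bar v$. If $h>0$, then (11) and (12) give $|f'(t)|>1/\delta\ge1$. This forces $t<1/2$, because $|f'|\le1$ on $[1/2,1]$. It also forces $t<(1+\delta)r$, because convexity gives $|f'(t)|\le r/(t-r)$ for $t>r$. ∎

**Proposition 7.** *$B_{\rm LRF}(d)\le(1+o(1))B^*$.*

*Proof.* Let $c\le d$. If $r<1/(4d)$, then (19) with $\delta=1$ gives $\alpha_{\rm LRF}\ge(1-2cr)/2\ge1/4$, which suffices. Assume $r\ge1/(4d)$, and choose
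$$
\delta=\frac1{\ln L},\qquad\mu=\frac{\sqrt L}{(\ln L)^2},\qquad\beta=-\ln(1-\bar v).
$$
Lemma 3 and (19) give
$$
\Big(\frac12-o(1)\Big)\alpha\ln L\le\mu\,g(\bar v)+\frac{c\beta^2}2\le\frac{2\sqrt L}{\ln L}\,\alpha_{\rm LRF}+\frac{c\beta^2}2. \tag{22}
$$
If $r\le1/L$, then $\beta\le(1+o(1))r$, and (18) gives $c\beta^2\le(1+o(1))\sqrt L\,\alpha_{\rm LRF}/\theta$. If $r>1/L$, then $\beta\le3r$, and (18) gives the stronger bound $c\beta^2=O(\sqrt{\ln L})\,\alpha_{\rm LRF}$. In both cases, (22) yields $\alpha\le(1+o(1))B^*\alpha_{\rm LRF}$, uniformly in $P$. ∎

## IV. Result

### A. Erdős–Rényi graphs

ER graphs already attain the largest overestimate. For $c>\mathrm e$, put $u=cr_0=cR_0$ and $b=cr_{\rm g}>0$. Equations (2) and (3) become
$$
u=c\,\mathrm e^{-u-b/2}\big(2-\mathrm e^{-b/2}\big),\qquad b=u^2\,\frac{2-2\mathrm e^{-b/2}}{2-\mathrm e^{-b/2}}.
$$
The second equation gives $b\le u^2\le b/(1-\mathrm e^{-b/2})\le b+2$. The first then gives $u\sim\sqrt{2\ln c}$ as $c\to\infty$. Integrating as in (5),
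$$
\alpha_{\rm LRF}\sim\theta\,\frac{(\ln c)^{3/2}}c .
$$
The true value is $\alpha\sim2\ln c/c$ [4], so the ratio is asymptotic to $A^*$ with $d=c$. The GLR-based value is asymptotic to $(\ln c)^2/(2c)$. The LRF prediction is thus asymptotically $\theta\approx0.943$ times the geometric mean of the true value and the GLR-based value.

### B. Graphs with two degrees

Our example consists of hubs and a small population of light vertices. The light vertices contain a large independent set, which becomes available once all hubs are covered. In any $q$-state theory, however, the hubs force $t$ to be large, and the theory then finds almost no light vertex frozen as uncovered. The only way to make up this loss in the integral (5) is to overestimate a strongly diluted version of the same graph.

*Proof of Theorem 2.* Put $\ell=\ln(qB)$, so that $\ell\to\infty$. If $\ell>\sqrt L$, the left side of (7) exceeds $L$. We may therefore assume $\ell\le\sqrt L$. Define
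$$
K=\lfloor d\rfloor,\qquad t_0=\frac{L-2\sqrt L}K,\qquad k=\Big\lceil\frac{2\ell}{t_0}\Big\rceil,
$$
$$
\omega=\frac K{k^2},\qquad\nu=\omega\,\mathrm e^\ell,\qquad\rho_0=\frac{\mathrm e^{-\ell}}L .
$$
Then
$$
k=o(K),\qquad\omega\sim\frac{L^2}{4\ell^2K},\qquad\nu\to0. \tag{23}
$$
Let $P(k)=\nu$ and $P(K)=1-\nu$. This distribution has $c\le K$, $c\sim K$ and $Q(K)\ge1-\nu$.

*Step 1: the true value at $P$.* Put $y=\alpha(P)/\omega$. For each $\varepsilon>0$, Lemma 4 gives
$$
\mathrm e^\ell\le C_\varepsilon\,y\,\exp\Big((1+\varepsilon)\frac{yK}{2c}\Big).
$$
Since $\ell\to\infty$ and $c\sim K$, we conclude that
$$
\alpha(P)\ge(2-o(1))\,\ell\omega. \tag{24}
$$

*Step 2: the true value at $P_{\rho_0}$.* Apply Lemma 3 to $P_{\rho_0}$, with $\mu=d$ and $\beta=2L/(\rho_0K)$. Note that $L\beta\to0$. The light vertices contribute at most $\nu\ln(1+d)$ to the sum. The hubs contribute at most
$$
d\,\big[1-\rho_0(1-\mathrm e^{-\beta})\big]^K\le d\,\mathrm e^{-2L+L\beta}=O(1/d).
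$$
The last term in Lemma 3 is $\rho_0c\beta^2/2\le2L^2/(\rho_0K)$. Multiply by $\rho_0/L$, and use $\rho_0\nu=\omega/L=o(L/K)$. This gives
$$
\rho_0\,\alpha(P_{\rho_0})\le(2+o(1))\frac LK. \tag{25}
$$

*Step 3: the theory between the two ensembles.* Let $\rho\in[\rho_0,1]$, and define $a$, $t$ and $\tilde p_j$ for $\mathcal T$ as in Section III A. For large $d$,
$$
\rho f(t_0)\ge\rho_0\,Q(K)(1-t_0)^{K-1}\ge(1-o(1))\frac{\mathrm e^{\sqrt L}}{Ld}>t_0 .
$$
By (10), $\rho f(t)\le t$, so $t>t_0$. By (9), the light vertices contribute to $R_0(P_\rho)$ at most
$$
\nu q\,\mathrm e^{-kt_0}\le\omega q\,\mathrm e^{-\ell}=\frac\omega B.
$$
The hubs contribute $(1-\nu)\tilde p_K$. If $t\le2L/K$, then (8) gives
$$
(1-\nu)\tilde p_K\le Q(K)\,\tilde p_{K-1}\le\frac a\rho\le\frac{2L}{K\rho}.
$$
If $t>2L/K$, then (9) gives $\tilde p_K\le q/d^2\le 1/d$, which is smaller still. Hence
$$
\int_{\rho_0}^1R_0(P_\rho)\,d\rho\le\frac\omega B+\frac{2L}K\ln(qBL). \tag{26}
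$$

*Step 4: comparison.* Since $(P_{\rho_0})_\rho=P_{\rho_0\rho}$, the part of the integral (5) below $\rho_0$ equals $\rho_0\,\alpha_{\mathcal T}(P_{\rho_0})$. The hypotheses on $A$ and $B$ therefore give
$$
\frac{\alpha(P)}B\le\alpha_{\mathcal T}(P)\le A\rho_0\,\alpha(P_{\rho_0})+\int_{\rho_0}^1R_0(P_\rho)\,d\rho .
$$
Insert (24), (25) and (26). The term $\omega/B$ is negligible against $\ell\omega/B$, so
$$
(2-o(1))\frac{\ell\omega}B\le(2+o(1))\frac LK\big[A+\ln(qBL)\big].
$$
By (23), this is (7). ∎

### C. Optimality of the LRF theory

*Proof of Corollary 3.* Suppose that (a) fails. Then there is $\delta>0$ such that, along a subsequence, one error factor is at most $1+o(1)$ times its starred value and the other is at most $1-\delta$ times its starred value. Use these two upper bounds as $A$ and $B$ in Theorem 2. We have $\ln(qB)\sim\frac12\ln L$ and $\ln(qBL)=o(A)$. The left side of (7) is then asymptotic to $(1-\delta)L/4$, a contradiction.

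Part (b) follows in the same way, with $A=B=(1-\delta)\sqrt{L/(2\ln L)}$.

For (c), take $A=B$ constant. By duplicating a state, we may regard $\mathcal T$ as a theory with $q'=\max(q,\lceil L\rceil)$ states. The left side of (7) is then $O((\ln q')^2)$. Thus $\ln q'=\Omega(\sqrt L)$, and $q'=q$ for large $d$. ∎

*Proof of Theorem 1.* Propositions 5 and 7 give the upper bounds. The LRF theory has $q=2$, so Corollary 3(a) gives the matching lower bounds. ∎

## V. Conclusion

We have found the worst-case errors of the LRF theory at large mean degree, including their leading constants. The GLR-based theory can be wrong about $1-x$ by a factor of order $\ln d$. Equation (3) reduces the worst case to order $\sqrt{\ln d}$, over all degree distributions of mean at most $d$.

Among theories with a fixed number of states, this is essentially the limit. A different rule for $r_{\rm g}$ can at best exchange one error for the other, and it can reduce the larger error by a factor of at most $O(\sqrt{\ln\ln d})$. Accuracy within a constant factor requires at least $\exp(\Omega(\sqrt{\ln d}))$ states.

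Two limitations should be kept in mind. First, the error factors grow very slowly, so our results do not conflict with the good agreement found in [13] at small mean degree. Second, Theorem 2 applies only to theories built from (5) and (6). It says nothing about survey propagation, which reweights states of different energies. We also leave open at which other pairs $(A,B)$ the bound (7) is attained.

## Appendix A: Solutions of the LRF equations

We prove Lemma 1. Put $\phi(z)=f(1-z)$ and $\psi(z)=z+\phi(z)$. The function $\psi$ is strictly increasing, and $\psi(1-r)=1$. With $z=1-r_0-r_{\rm g}/2$ and $w=1-r_0-r_{\rm g}$, equation (2) reads
$$
2\psi(z)=1+\psi(w). \tag{A1}
$$
Its solutions with $r_{\rm g}>0$ are parametrized by $w\in[0,1-r)$. Each such $w$ determines a unique $z\in(w,1-r)$, and then $r_0=2\phi(z)-\phi(w)\ge0$. As in (11), equation (3) becomes $F(w)=1$, where
$$
F=m_1m_2,\qquad m_1=\int_0^1\phi'\big(w+y(z-w)\big)\,dy,\qquad m_2=2\phi'(z)-\phi'(w).
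$$
As $w\uparrow1-r$, we have $F(w)\to\lambda^2$.

If $\phi$ is affine, then $F\equiv Q(2)^2=\lambda^2\le1$, and the lemma follows. Otherwise $\phi'$ and $\phi''$ are positive and non-decreasing on $(0,1)$. It then suffices to show that $F$ is strictly increasing and that $F(0)<1$.

Differentiating (A1) gives $2\,dz/dw=[1+\phi'(w)]/[1+\phi'(z)]>0$. Therefore
$$
\frac{dm_1}{dw}\ge\frac{\phi''(w)}2,\qquad
\frac{dm_2}{dw}\ge-\phi''(w)\,\frac{\phi'(z)-\phi'(w)}{1+\phi'(z)}.
$$
Since $0\le m_1\le\phi'(z)$, for $w>0$ we obtain
$$
F'(w)\ge\phi''(w)\Big[\frac{m_2}2-\phi'(z)+\phi'(w)\Big]=\frac{\phi''(w)\,\phi'(w)}2>0.
$$

At $w=0$, equation (A1) gives $2z(1+m_1)=1-\phi(0)\le1$, so $z\le1/2$. For $n\ge2$ we then have $z^{n-1}\le z$ and $nz^{n-1}\le2z$. With $b=Q(2)<1$, this gives
$$
m_1\le b+(1-b)z,\qquad m_2\le b+4(1-b)z.
$$
If $z<2/5$, then $m_1+m_2<2$. If $z\ge2/5$, then $m_1\le1/4$ and $m_2\le2$. In both cases $F(0)<1$. ∎

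Along a dilution path, the root of $F=1$ is unique, and it therefore varies continuously with $\rho$ on the open set where $\lambda(P_\rho)>1$. The trivial solution is also continuous in $\rho$. The integrand in (5) is thus measurable.

## Appendix B: Two bounds on the true energy density

*Proof of Lemma 3.* Let $H=(c+o(1))N$ be the number of half-edges, and let $k_i$ be the degree of vertex $i$. Suppose that a vertex set $J$ carries $V$ half-edges. Pair these half-edges one at a time. If the first $i$ have all been paired outside $J$, the next is paired inside $J$ with probability at least $(V-i-1)/H$. Hence
$$
\Pr(J\text{ is independent})\le\exp\Big(-\frac{V(V-1)}{2H}\Big)\le\exp\Big(\frac12+\frac{H\beta^2}2-\beta V\Big),
$$
where the second step uses $V\le H$ and $(V-\beta H)^2\ge0$. Summing over $J$ gives
$$
\mathbb E\sum_{J\ \rm independent}\mu^{|J|}\le \mathrm e^{1/2+H\beta^2/2}\prod_{i=1}^N\big(1+\mu \mathrm e^{-\beta k_i}\big).
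$$
On the left, keep only a maximum independent set. Take logarithms, apply Jensen's inequality, divide by $N$, and let $N\to\infty$. ∎

*Proof of Lemma 4.* Put $\bar P=\sum_{j\le k}P(j)$ and $\kappa=k^2\bar P/c$. We may assume $\bar P>0$. The vertices of degree at most $k$ carry a limiting fraction at most $k\bar P/c$ of the half-edges.

Conditionally on its degrees, the subgraph induced by these vertices is again a configuration model. Its degree distribution converges in probability to a finite mixture of binomial laws, each with mean at most $\kappa$. The concavity in Salez's theorem gives
$$
\alpha\ge\bar P\,\inf_Y\mathbb E\,\alpha_Y, \tag{B1}
$$
where $Y$ ranges over binomial variables of mean at most $\kappa$, and $\alpha_0=1$. Since $\alpha_j\ge1/(1+j)$, Jensen's inequality yields
$$
\bar P\le(1+\kappa)\,\alpha. \tag{B2}
$$

By Chebyshev's inequality, $Y\le\kappa+\kappa^{2/3}$ with probability at least $1-\kappa^{-1/3}$. By the Frieze–Łuczak theorem, $\min_{j\le y}\alpha_j\sim2\ln y/y$ as $y\to\infty$. So there is a constant $\kappa_\varepsilon\ge1$ such that, for $\kappa\ge\kappa_\varepsilon$, (B1) gives
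$$
\alpha\ge\bar P\,\frac{2\ln\kappa}{(1+\varepsilon)\kappa}=\frac{2c\ln\kappa}{(1+\varepsilon)k^2}.
$$
In all cases, therefore, $\kappa\le\kappa_\varepsilon\exp\big((1+\varepsilon)\alpha k^2/(2c)\big)$. Inserting this in (B2) proves the lemma with $C_\varepsilon=1+\kappa_\varepsilon$. ∎
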